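\documentclass[11pt,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Pareto Sets of Randomly Perturbed Smooth Problems Have Polynomially Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the topological complexity of the global Pareto set of a smooth nonconvex problem with $n$ variables and a fixed number of objectives. In the worst case, two quartic objectives already produce $2^n$ connected components. We prove that a small random perturbation by linear terms and one common quadratic term removes this growth. If the perturbation has size $\varepsilon$, then with probability $1-\delta$ the numbers of components of the Pareto set and of the Pareto front are polynomial in $n$, $1/\varepsilon$ and $1/\delta$. The same holds for all Betti numbers of the closure of the Pareto set, and distinct components of the Pareto set lie at an inverse polynomial distance from each other. The objectives need only have bounded derivatives and confine the Pareto set to a ball. The proof covers the Pareto set by solutions of the Pareto tracing equations and shows that, in these coordinates, it grows monotonically along a suitable line of perturbations. Examples show that the degree of the polynomial must increase with the number of objectives, and that no such bound holds for locally Pareto optimal points.
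\end{abstract}

\section{Introduction}\label{sec:intro}

Design problems usually have more than one quality criterion, and a decision maker wants to see all reasonable compromises between them. We study the problem
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{x\in\R^n}\ f(x)=(f_1(x),\dots,f_p(x))
\end{equation}
with smooth objectives that need not be convex. The number $p\ge2$ of objectives is fixed, while the number $n$ of variables may be large.

Continuation methods compute the Pareto set of \eqref{eq:MOP} by following it from a known solution. \citet{LBGK} do this for any $p$ by integrating a system of partial differential equations in the weights of a weighted sum. Under convexity assumptions, one initial solution suffices. In their nonconvex example they supply five, one for each locally convex region of the front, and they leave the choice of such initial solutions to future research. Behind this lies a more basic question: how many pieces does a Pareto set have?

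The worst case is discouraging, since two quartic objectives can have a Pareto set with $2^n$ components. Integer programming has a similar worst case, and there smoothed analysis shows that it is fragile. After a small random perturbation of the coefficients, the expected number of Pareto optimal solutions is polynomial \citep{BV,RT,MO,BR}. For continuous problems, the results known to us either describe generic Pareto sets without quantitative bounds or give bounds that are exponential in $n$.

In this work, we prove a polynomial smoothed bound for continuous problems. We add a random linear function to each objective, and a common random multiple of $\|x\|^2$ to all of them. For $n\ge2p-2$, the exact global Pareto set then has polynomially many components with high probability. The Betti numbers of its closure are polynomially bounded as well. Moreover, its components are so far apart that a sample of inverse polynomial resolution identifies them correctly. All statements include the solutions on nonconvex parts of the front, which minimize no weighted sum.

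There are two obstacles. First, the set of \emph{locally} Pareto optimal points can keep $2^n$ components after the perturbation. Counting solutions of the optimality conditions therefore cannot work, and global optimality has to be used. We do this through a monotonicity inequality, which leads to polynomially many well-conditioned charts for the tracing equations. Second, the Pareto set is cut out of these charts by a dominance condition that is neither smooth nor local. It could break into arbitrarily many pieces below any given resolution. We exclude this by constructing a line of perturbations along which approximately optimal points become exactly optimal. Along this line, the Pareto set is trapped between semi-algebraic sets at every scale.

Section~\ref{sec:background} collects notation and tools and discusses earlier work. The main theorem is stated in Section~\ref{sec:main}. We construct the charts in Section~\ref{sec:charts} and prove the theorem in Section~\ref{sec:topology}. Section~\ref{sec:examples} contains lower bounds, and Section~\ref{sec:conclusion} lists open questions.

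\section{Mathematical Background and Related Work}\label{sec:background}

\subsection{Multi-objective Optimization}

All norms are Euclidean norms or the induced operator norms. We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $\smin$ for the smallest singular value of a matrix. Boxes are compact and parallel to the axes.

A point $x$ is \emph{efficient}, or Pareto optimal, if there is no $y$ with $f(y)\le f(x)$ componentwise and $f(y)\ne f(x)$. It is \emph{weakly efficient} if there is no $y$ with $f_i(y)<f_i(x)$ for all $i$. These points form the Pareto set $\X_E$ and the closed set $\X_W\supseteq\X_E$, respectively. The Pareto front is $f(\X_E)$. The merit function
\[
\gap(x)=\sup_{y\in\R^n}\min_i\,\bigl(f_i(x)-f_i(y)\bigr)\ge0
\]
vanishes exactly on $\X_W$; see \citet{TFY}. We set $\X_\beta=\{x\in B_1:\gap(x)\le\beta\}$.

Let $d=p-1$, $g=(f_1-f_p,\dots,f_d-f_p)$ and $G=(\nabla g_1,\dots,\nabla g_d)\in\R^{n\times d}$. A \emph{weight} is a vector $\lambda\in\R^p$ with $\sum_i\lambda_i=1$, which we identify with its first $d$ entries. The nonnegative weights form the closed simplex $\Lambda$. For $f_\lambda=\sum_i\lambda_if_i$ we have $\nabla f_\lambda=\nabla f_p+G\lambda$. Every $x\in\X_W$ satisfies $\nabla f_\lambda(x)=0$ for some $\lambda\in\Lambda$, and we then call $(x,\lambda)$ an \emph{optimal pair}.

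\begin{definition}\label{def:adm}
The tuple $f$ is \emph{admissible} of order $k$ if the following two conditions hold.
\begin{itemize}
\item[(A1)] Each $f_i$ is $C^k$, and $\|D^jf_i\|\le1$ on $B_3$ for $j=0,\dots,k$.
\item[(A2)] For every $x\notin B_1$ there is $y\in B_1$ with $f_i(y)<f_i(x)$ for all $i$.
\end{itemize}
\end{definition}

For admissible $f$ we have $\X_W\subseteq B_1$. By compactness, every $y$ satisfies $f(x)\le f(y)$ for some efficient $x$. In particular, the supremum defining $\gap$ is attained at an efficient point.

\subsection{Tools from Analysis and Real Algebraic Geometry}\label{subsec:tools}

We use the following published results.

\paragraph{(T1) Quantitative Sard Theorem}
Let $\Psi$ be a $C^{2p}$ map from the unit ball of $\R^{m+d}$ to $\R^m$ whose derivatives of orders $1,\dots,2p$ have norm at most one. For $0<t\le1$, the image of $\{\smin(D\Psi)\le t\}$ can be covered by $C_{m,d}\,t^{1/2-m}$ balls of radius $t$. Hence its $t$-neighborhood has volume $O_{m,d}(t^{1/2})$. This is a special case of the theorem of \citet{Y83}; see \citet[Chapter~9]{YC}.

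\paragraph{(T2) Jackson's Theorem}
Let $\phi$ be a $C^j$ function on a box in $\R^p$ with sides at most one, with derivatives up to order $j$ bounded by $L$. For each $D\ge1$ there is a polynomial of degree at most $D$ that approximates $\phi$ uniformly within $C_{p,j}LD^{-j}$ \citep{BBL}.

\paragraph{(T3) Cylindrical Decomposition}
A cylindrical decomposition of $\R$ is a finite partition into points and open intervals. One of $\R^{j+1}$ arises from one of $\R^j$ by cutting the cylinder over each cell into finitely many disjoint graphs of continuous functions and the remaining bands. There is an integer $a=a(p)$ such that any $m$ polynomials of degree at most $D$ in $2p$ variables have constant signs on the cells of a cylindrical decomposition with at most $(2mD)^a$ cells. A set defined from sign conditions on them by quantifying over the last variables is a union of cells of the induced decomposition \citep[Sections~5.1 and~11.1]{BPR}.

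\paragraph{(T4) Cohomology}
For a compact set $Y$, let $b_q(Y)$ be the dimension of its $q$-th rational \v Cech cohomology group, and let $b(Y)=\sum_qb_q(Y)$. If $b_0(Y)$ is finite, it is the number of components. The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies. For finitely many compact sets $Y_l$ with intersections $Y_I=\bigcap_{l\in I}Y_l$, the Mayer--Vietoris spectral sequence gives
\begin{equation}\label{eq:MV}
b_q\Bigl(\bigcup_lY_l\Bigr)\le\sum_{1\le|I|\le q+1}b_{q+1-|I|}(Y_I).
\end{equation}
We also use the long exact sequence of compactly supported cohomology for a closed subset and its complement. See \citet{Bre} for these facts.

\medskip
From now on we fix
\[
k=\max\{2p+1,\ 10a+1\},
\]
and admissibility refers to this order. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $p$ and may change from one occurrence to the next. We need two more elementary facts.

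\begin{lemma}\label{lem:ift}
Let $\Gamma(y,u)$ be a $C^{k-1}$ map on $B(y_0,\frac12)\times B(u_0,\frac12)$ whose derivatives of orders $1,\dots,k-1$ are bounded by $C$. There is $\kappa>0$ with the following property. Suppose that $0<\mu\le1$,
\[
\|\partial_y\Gamma(y_0,u_0)^{-1}\|\le1/\mu\qquad\text{and}\qquad\|\Gamma(y_0,u_0)\|\le\kappa^2\mu^2 .
\]
Then, for $\|u-u_0\|\le\kappa^2\mu^2$, the map $\Gamma(\cdot,u)$ has exactly one zero $y(u)$ in $B(y_0,\kappa\mu)$. On this ball, $\|\partial_y\Gamma^{-1}\|\le2/\mu$ and $\|y-y(u)\|\le2\|\Gamma(y,u)\|/\mu$. The derivatives of $y(\cdot)$ of orders $1,\dots,k-1$ are bounded by $C\mu^{-C}$.
\end{lemma}

\begin{proof}
For small $\kappa$, the map $y\mapsto y-\partial_y\Gamma(y_0,u_0)^{-1}\Gamma(y,u)$ sends the ball into itself, and its derivative has norm at most $\frac12$. This gives all claims but the last, which follows by repeated differentiation of $\Gamma(y(u),u)=0$.
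\end{proof}

\begin{lemma}\label{lem:slice}
Let $S$ be a Borel subset of a box in $\R^N$ with sides at least $\tau$. If $S$ meets every translate of some $m$-dimensional subspace in $m$-dimensional volume at most $v$, then its relative volume in the box is at most $(2N/\tau)^mv$.
\end{lemma}

\begin{proof}
Every nonempty slice of the box has a vertex, and this vertex lies in a face of codimension $m$. So the orthogonal projection of the box along the subspace is covered by the images of at most $(2N)^m$ such faces. Each has at most $\tau^{-m}$ times the volume of the box. Now apply Fubini's theorem.
\end{proof}

\subsection{Structure of Pareto Sets and Related Work}\label{subsec:related}

\citet{Hil} and \citet{MS} follow the manifold of Pareto critical points by predictor--corrector steps. \citet{BDGK} use numerical integration for two objectives, and \citet{LBGK} extend this to any $p$. \citet{MKLK} join some disconnected branches by continuing through singular weights, and point out that other disconnections remain. These methods are local and do not bound the number of branches.

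The study of generic Pareto sets goes back to \citet{Sma} and \citet{dM}. \citet{LP} obtain Whitney stratifications of local Pareto sets for a dense class of maps. \citet{HHIKT} show that generic linear perturbations make strongly convex problems simplicial if $n\ge2p-3$, and \citet{Hieu} proves that the weakly efficient set of a convex polynomial problem is connected. For general polynomial objectives the Pareto set is semi-algebraic, and the methods of \citet{BPR} give bounds that are exponential in $n$. \citet{Y85} bounds the average Betti numbers of the fibers of a smooth map, with constants that depend on the dimension.

Smoothed analysis is due to \citet{ST}. For two objectives on a subset of $\{0,1\}^n$, \citet{BV} proved a polynomial bound on the expected number of Pareto optima. \citet{RT} extended it to every fixed $p$, and \citet{MO} and \citet{BR} improved the exponent. In their standard model, all objectives but one are linear, and the proofs count the points of a finite set. Random quadratic perturbations of continuous single-objective problems are studied by \citet{CC}, who bound iteration counts.

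Our proof draws on several known ideas. Lemma~\ref{lem:local} uses the scalarization of \citet{PS} and the parametrization of monotone graphs by \citet{Min}. The charts use the quadratic penalty of augmented Lagrangian methods. Polynomial approximation at all scales is the method of \citet{Y83,Y85}. Comparing interleaved families of sets is the basic argument of topological persistence \citep{CEH}, which \citet{BPPPSS} combine with polynomial approximation to count nodal domains coarsely. The main new step is the interleaving for global Pareto sets in Section~\ref{sec:topology}.

\section{Pareto Sets of Randomly Perturbed Problems}\label{sec:main}

For $\omega=(c_1,\dots,c_p,s)\in\R^N$, where $c_i\in\R^n$ and $N=np+1$, define
\begin{equation}\label{eq:model}
f_i^\omega(x)=f_i(x)-c_i^\top x+\frac s2\|x\|^2,\qquad i=1,\dots,p.
\end{equation}
A superscript $\omega$ marks the objects that belong to $f^\omega$. Throughout, $\varepsilon,\delta\in(0,\frac12]$ and
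\[
K=\frac{n}{\varepsilon\delta}.
\]
Since $K\ge2$, constant factors can be absorbed into $K^C$.

\begin{theorem}\label{thm:main}
For every $p\ge2$ there is a constant $C$ with the following property. Let $n\ge2p-2$, let $\Omega\subset\R^N$ be a box with sides at least $\varepsilon$, and let $f^\omega$ be admissible for all $\omega\in\Omega$. If $\omega$ is uniformly distributed in $\Omega$, then the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] The sum of the Betti numbers satisfies $b(\X_W^\omega)\le K^C$.
\item[(ii)] Distinct components of $\X_W^\omega$ have distance at least $K^{-C}$.
\item[(iii)] The set $\X_E^\omega$ meets each component of $\X_W^\omega$ in a dense connected subset.
\end{itemize}
In particular, the Pareto set and the Pareto front of $f^\omega$ have at most $K^C$ connected components.
\end{theorem}

\begin{remark}
The numerical constants in Definition~\ref{def:adm} are a normalization. If the conditions hold with a bound $M\ge1$ and with balls enlarged by a factor $R\ge1$, one passes to $f(Rx)/(MR^k)$. The bounds are then polynomial in $M$ and $R$ as well. The theorem also extends to independent coefficients with quasiconcave densities bounded by $\phi$, as in \citet{BR}. Such a distribution is a mixture of uniform distributions on boxes, and the boxes with a side shorter than $\varepsilon$ have total weight at most $N\phi\varepsilon$.
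\end{remark}

\begin{remark}
Let $\sigma=K^{-C}$ be the distance in (ii), and take a finite set at Hausdorff distance less than $\sigma/4$ from $\X_W^\omega$. Join two of its points if their distance is at most $\sigma/2$. The components of this graph correspond one to one to those of the exact Pareto set.
\end{remark}

\section{Covering the Pareto Set by Tracing Charts}\label{sec:charts}

\subsection{Localization and Regularity}\label{subsec:local}

In this subsection all objectives receive the same linear term. Let $f_i^c(x)=f_i(x)-c^\top x$, where $c$ is uniform in a box $D\subset\R^n$ with sides at least $\varepsilon$. We assume that $f^c$ is admissible for all $c\in D$ and, after a translation, that $0\in D$. Note that $g$ and $G$ do not depend on $c$.

The first lemma reduces events that concern globally optimal points to events in a single small ball. It loses only a polynomial factor, although exponentially many such balls are needed to cover $B_1$.

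\begin{lemma}\label{lem:local}
Let $0<r\le1$, $\eta=\varepsilon/n$, $\beta=\eta r^2/(2n)$ and $\tau=(1+1/n)\eta r$.
\begin{itemize}
\item[(a)] The largest size of a $3r$-separated subset of $\X_\beta^c$ has expectation at most $C\beta^{-d}$.
\item[(b)] Let $\mathcal D\subset B_1\times\R^n$ be compact. Let $\pi(x_0,c_0)$ be the fraction of those $c\in B(c_0,\tau)$ for which $(x,c)\in\mathcal D$ for some $x\in B(x_0,2r)$. Then
\[
\Pr\bigl[(x,c)\in\mathcal D\text{ for some }x\in\X_\beta^c\bigr]\le C\beta^{-d}\sup_{x_0\in B_1,\ c_0\in\R^n}\pi(x_0,c_0).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $z\in\R^d$, put $z_p=0$ and
\[
\varphi_z(y)=\max_i\,(f_i(y)-z_i),\qquad\Phi_z(c)=\max_{y\in B_1}\,\bigl(c^\top y-\varphi_z(y)\bigr).
\]
The function $\Phi_z$ is convex and $1$-Lipschitz. For $q\in\R^n$, let $c_z(q)$ be the minimizer of $\eta\Phi_z(\cdot)+\frac12\|\cdot-q\|^2$, and let $x_z(q)=(q-c_z(q))/\eta$. Both maps are continuous, and $x_z(q)\in\partial\Phi_z(c_z(q))\subseteq B_1$. Let $Z$ be a $\beta/2$-net of $[-2,2]^d$ with at most $C\beta^{-d}$ points.

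Let $c\in D$ and $x\in\X_\beta^c$. For $z=g(x)$ and all $y$,
\[
\varphi_z(y)-c^\top y-\varphi_z(x)+c^\top x=\max_i\,(f_i^c(y)-f_i^c(x))\ge-\beta .
\]
For the nearest $z\in Z$, the left side is therefore at least $-2\beta$. It follows that $\Phi_z(c')\ge\Phi_z(c)+x^\top(c'-c)-2\beta$ for all $c'$. Adding the subgradient inequality at $c_z(q)$ gives
\[
(x-x_z(q))^\top(c-c_z(q))\ge-2\beta .
\]
Hence every $q\in B(c+\eta x,\eta r)$ satisfies
\begin{equation}\label{eq:minty}
\|c-c_z(q)\|^2+\eta^2\|x-x_z(q)\|^2\le\|c+\eta x-q\|^2+4\eta\beta\le\tau^2 .
\end{equation}
In particular, $c\in B(c_z(q),\tau)$ and $x\in B(x_z(q),2r)$. All these $q$ lie in $D^+=D+B_{2\eta}$, and
\begin{equation}\label{eq:volumes}
\vol D^+\le(1+4/n)^n\vol D\le e^4\vol D,\qquad\vol B_\tau\le e\vol B_{\eta r}.
\end{equation}

If $\X_\beta^c$ contains $m(c)$ points that are $3r$-separated, the corresponding balls of values $q$ are disjoint. Thus
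\[
m(c)\vol B_{\eta r}\le\sum_{z\in Z}\int_{D^+}\mathbf 1\bigl[c\in B(c_z(q),\tau)\bigr]\,dq .
\]
Integration over $c\in D$ and \eqref{eq:volumes} prove (a). If $S\subseteq D$ is the event in (b), then \eqref{eq:minty} gives in the same way
\[
\vol S\cdot\vol B_{\eta r}\le\sum_{z\in Z}\int_{D^+}\pi(x_z(q),c_z(q))\vol B_\tau\,dq,
\]
which proves (b).
\end{proof}

Weighted Hessians are singular at inflection points of the front, so we do not ask for their invertibility. We control the derivative of $\nabla f_\lambda(x)$ with respect to $(x,\lambda)$ instead.

\begin{definition}
The tuple $f$ is \emph{$\gamma$-regular} if $\smin[\nabla^2f_\lambda(x),G(x)]>\gamma$ for all $x\in\X_\gamma$ and $\lambda\in\Lambda$ with $\|\nabla f_\lambda(x)\|\le\gamma$.
\end{definition}

\begin{lemma}\label{lem:regular}
With probability at least $1-\delta$, the tuple $f^c$ is $K^{-C}$-regular.
\end{lemma}

\begin{proof}
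Let $r\le\kappa$, $\mu=r^{1/3}$ and $\gamma\le r^2$. Call $(x,\lambda,c)\in B_1\times\Lambda\times\R^n$ \emph{degenerate} if
\[
\|\nabla f_\lambda(x)-c\|\le\gamma\qquad\text{and}\qquad\smin[\nabla^2f_\lambda(x),G(x)]\le\gamma .
\]
We apply Lemma~\ref{lem:local}(b) to the pairs $(x,c)$ that occur in a degenerate triple. Fix $x_0$ and $c_0$, and cover $\Lambda$ by $Cr^{-2d}$ balls $B(\lambda^0,r^2)$ with $\lambda^0\in\Lambda$. For one such ball, we bound the fraction $\pi_0$ of those $c\in B(c_0,\tau)$ that occur in a degenerate triple with $x\in B(x_0,2r)$ and $\lambda\in B(\lambda^0,r^2)$. The projection of the uniform distribution on $B(c_0,\tau)$ to an $m$-dimensional subspace has density at most $(\sqrt n/\tau)^m$.

Let $E$ be spanned by the eigenvectors of $\nabla^2f_{\lambda^0}(x_0)$ with eigenvalues in $[-\mu,\mu]$. Put $m=\dim E$ and $m_0=12d+3$.

\emph{Case $m\ge m_0$.} Taylor expansion gives $c=\nabla f_{\lambda^0}(x_0)+\nabla^2f_{\lambda^0}(x_0)(x-x_0)+O(r^2)$. So the projection of $c$ to a fixed $m_0$-dimensional subspace of $E$ lies in a fixed ball of radius $C\mu r$. Hence
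\[
\pi_0\le(C\sqrt n\,\mu/\eta)^{m_0}\le K^Cr^{4d+1}.
\]

\emph{Case $m<m_0$.} Let $\Pi$ and $\Pi^\perp$ project onto $E$ and $E^\perp$. Write $x=x_0+\xi+y$ with $\xi\in E$ and $y\in E^\perp$. Fix a value of $\Pi^\perp c$ that occurs in one of the degenerate triples. The equation
\[
\Pi^\perp\nabla f_\lambda(x_0+\xi+y)=\Pi^\perp c
\]
has residual at most $Cr=C\mu^3$ at $(y,\xi,\lambda)=(0,0,\lambda^0)$. By Lemma~\ref{lem:ift} it has a solution $y(\xi,\lambda)$ on the ball of radius $3r$ around $(0,\lambda^0)$. Set
\[
\hat x(\xi,\lambda)=x_0+\xi+y(\xi,\lambda),\qquad\Psi(\xi,\lambda)=\Pi\nabla f_\lambda(\hat x(\xi,\lambda)).
\]
Then $\|D\hat x\|\le C/\mu$, and the derivatives of $\Psi$ up to order $2p$ are bounded by $r^{-C}$.

Consider a degenerate triple with this value of $\Pi^\perp c$. Lemma~\ref{lem:ift} gives $\|x-\hat x\|\le2\gamma/\mu$. Thus $\|\Psi(\xi,\lambda)-\Pi c\|\le C\gamma/\mu$, and some unit vector $v$ satisfies
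\[
\|v^\top[\nabla^2f_\lambda(\hat x),G(\hat x)]\|\le C\gamma/\mu .
\]
The $E^\perp$-block of this Hessian has an inverse of norm at most $2/\mu$. Therefore $\|\Pi^\perp v\|\le C(\|\Pi v\|+\gamma/\mu)/\mu$. Since $\gamma\le\mu^6$, this forces $\|\Pi v\|\ge\mu/C$, and in particular $m\ge1$. Differentiating $\nabla f_\lambda(\hat x)=\Psi+\Pi^\perp c$ and multiplying by $v^\top$ gives $\|(\Pi v)^\top D\Psi\|\le C\gamma/\mu^2$. Hence $\smin(D\Psi(\xi,\lambda))\le C\gamma/\mu^3$.

Now rescale the domain and the range of $\Psi$ by powers of $r$ and apply (T1). The possible values of $\Pi c$ have $m$-dimensional volume at most $r^{-C}\gamma^{1/2}$. Integration over $\Pi^\perp c$ gives $\pi_0\le K^Cr^{-C}\gamma^{1/2}$.

By Lemma~\ref{lem:local}(b), the probability that $f^c$ is not $\gamma$-regular is at most
\[
K^Cr^{-4d}\bigl(r^{4d+1}+r^{-C}\gamma^{1/2}\bigr).
\]
Choosing first $r$ and then $\gamma$ as sufficiently high powers of $1/K$ makes this at most $\delta$.
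\end{proof}

\subsection{Construction of the Charts}

At a regular point, one of $p$ fixed augmentations of the Hessian is well conditioned.

\begin{lemma}\label{lem:augment}
Let $H$ be symmetric, $G\in\R^{n\times d}$, $\|H\|,\|G\|\le C$ and $\smin[H,G]\ge\gamma$, where $0<\gamma\le1$. Then $\|(H+\rho GG^\top)^{-1}\|\le C\gamma^{-C}$ for some $\rho\in\{0,\dots,d\}$.
\end{lemma}

\begin{proof}
Let $M=H+\mathrm iGG^\top$, and let $v$ be a complex unit vector. Then $\|G^\top v\|^2=\operatorname{Im}v^*Mv\le\|Mv\|$ and $\|Hv\|\le\|Mv\|+C\|G^\top v\|$. Thus $\gamma^2\le\|Hv\|^2+\|G^\top v\|^2\le C\|Mv\|$, and so $\|M^{-1}\|\le C\gamma^{-2}$.

Put $T=G^\top M^{-1}G$. The polynomial $\rho\mapsto\det(I_d+(\rho-\mathrm i)T)$ has degree at most $d$ and equals one at $\rho=\mathrm i$. By Lagrange interpolation, its modulus is at least $\kappa$ at some $\rho\in\{0,\dots,d\}$. For this $\rho$, Cramer's rule bounds the inverse of $I_d+(\rho-\mathrm i)T$ by $C\gamma^{-C}$. The Woodbury identity for $M+(\rho-\mathrm i)GG^\top$ finishes the proof.
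\end{proof}

We return to the model \eqref{eq:model} and the assumptions of Theorem~\ref{thm:main}. The charts have to be valid for all parameters in a small box at once. For a cube $Q$, let $\frac12Q$ be the concentric cube of half the size.

\begin{lemma}\label{lem:charts}
There are $L\le K^C$ and a partition of $\Omega$ into boxes with sides at least $1/L$ such that, apart from boxes of total probability at most $3\delta$, each box $\Omega'$ has the following data:
\begin{itemize}
\item a ball $V\subset\Omega$ with center $w$ that contains the $1/L$-neighborhood of $\Omega'$;
\item at most $L$ cubes $Q_j\subset\R^d$ with sides in $[1/L,1]$, and numbers $\rho_j\in\{0,\dots,d\}$;
\item maps $X_j\colon Q_j\times V\to B_{3/2}$ whose derivatives up to order $k-1$ are bounded by $L$.
\end{itemize}
With $\ell_j(\zeta,\omega)=\zeta+\rho_j\,g^w(X_j(\zeta,\omega))$, these data have two properties.
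\begin{itemize}
\item[(C1)] For $(x,\lambda)=(X_j,\ell_j)(\zeta,\omega)$ we have $\nabla f_\lambda^\omega(x)=0$, $\|\lambda\|\le C$ and $\|J^{-1}\|\le L$, where
\[
J=\nabla^2f_\lambda^\omega(x)+\rho_jG^\omega(x)G^w(x)^\top .
\]
\item[(C2)] Let $(x,\lambda)$ be an optimal pair for some parameter in $V$. Then there is $j$ such that every solution of $\nabla f_{\lambda'}^{\omega}(x')=0$ with $\omega\in V$ and $\|x'-x\|+\|\lambda'-\lambda\|\le1/L$ has the form $(x',\lambda')=(X_j,\ell_j)(\zeta,\omega)$ with $\zeta\in\frac12Q_j$.
\end{itemize}
\end{lemma}

\begin{proof}
With probability at least $1-\delta$, a uniform $w\in\Omega$ has distance at least $\varepsilon'=\varepsilon\delta/(2N)$ from the boundary. For such $w$, the set of $c$ with $w+(c,\dots,c,0)\in\Omega$ is a box with sides at least $\varepsilon'$. Conditioning on these fibers, we can apply Section~\ref{subsec:local} with $\varepsilon'$ in place of $\varepsilon$.

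Let $\gamma=K^{-C}$ come from Lemma~\ref{lem:regular}, and let $1/\mu=K^C$ exceed both $1/\gamma$ and the bound of Lemma~\ref{lem:augment}. We may assume that $\mu$ is smaller than any given constant. Put $r=\mu^3$, and let $\beta\le\min\{r,\varepsilon'\}$ be the corresponding number in Lemma~\ref{lem:local}. By these lemmas and Markov's inequality, $w$ is \emph{good} with probability at least $1-3\delta$, in the following sense: it has distance at least $\varepsilon'$ from the boundary, $f^w$ is $\gamma$-regular, and $\X_\beta^w$ is covered by $K^C$ balls of radius $3r$.

For good $w$, let $V=B(w,\kappa\beta)$. All optimal pairs for parameters in $V$ belong to
\[
\mathcal Z=\{(x,\lambda)\in\X_\beta^w\times\Lambda:\|\nabla f_\lambda^w(x)\|\le\beta\}.
\]
Choose a $Cr$-net of $\mathcal Z$ that consists of at most $K^C$ points $(x^j,\lambda^j)\in\mathcal Z$. At each of them take $\rho_j$ from Lemma~\ref{lem:augment}, and set $\zeta^j=\lambda^j-\rho_jg^w(x^j)$. Apply Lemma~\ref{lem:ift} at $(x^j,(\zeta^j,w))$ to the equation
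\begin{equation}\label{eq:chart}
\nabla f_p^\omega(x)+G^\omega(x)\bigl(\zeta+\rho_jg^w(x)\bigr)=0,
\end{equation}
whose derivative in $x$ is $J$. This defines $X_j$ on $Q_j\times V$, where $Q_j$ is a cube of side $\kappa\mu^2$ around $\zeta^j$, and it gives (C1).

If $(x',\lambda')$ is a solution within distance $r$ of $\mathcal Z$, then $(x',\lambda'-\rho_jg^w(x'))$ is within $Cr=C\mu^3$ of some $(x^j,\zeta^j)$. The uniqueness in Lemma~\ref{lem:ift} gives (C2).

Finally, partition $\Omega$ into boxes with sides at least $K^{-C}$ whose diameters are at most half the radius of $V$. Keep the boxes that contain a good point $w$.
\end{proof}

\begin{remark}
For $\omega=w$, differentiating \eqref{eq:chart} gives
\[
\partial_{\zeta_i}x=-\bigl(\nabla^2f^w_\lambda(x)+\rho_jG^w(x)G^w(x)^\top\bigr)^{-1}\bigl(\nabla f^w_i(x)-\nabla f^w_p(x)\bigr),\qquad\lambda=\zeta+\rho_jg^w(x).
\]
For $\rho_j=0$ this is the tracing system of \citet{LBGK}. In general, it is their system for the objectives $f_i^w+\frac{\rho_j}2\|g^w\|^2$.
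\end{remark}

The next lemma makes the weight in an optimal pair unique. It is the only place where $n\ge2d$ is needed.

\begin{lemma}\label{lem:rank}
There is $\nu=K^{-C}$ with the following property. In each box $\Omega'$ kept in Lemma~\ref{lem:charts}, all $\omega$ outside a set of relative volume at most $\delta$ satisfy
\[
\smin\bigl(G^\omega(X_j(\zeta,\omega))\bigr)\ge2\nu\qquad\text{for all }j\text{ and }\zeta\in Q_j .
\]
\end{lemma}

\begin{proof}
Fix $j$, $\zeta$ and a unit vector $\xi\in\R^d$, and put $\xi_p=0$. Let $\Psi(\omega)$ consist of the first $2d$ coordinates of $G^\omega(X_j(\zeta,\omega))\xi$. Given $\omega$, let $\lambda=\ell_j(\zeta,\omega)$. For small $y\in\R^n$, replace each $c_i$ by $c_i-(\xi_i-\lambda^\top\xi)y$. This leaves $f_\lambda^\omega$ unchanged, and hence also the solution $X_j$ of \eqref{eq:chart}. It adds $y$ to $G^\omega\xi$. So $D\Psi$ has a right inverse of norm at most $C$ everywhere.

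Since $\|D^2\Psi\|\le K^C$, we can subdivide $\Omega'$ into boxes with sides at least $K^{-C}$ such that each has a $2d$-dimensional subspace $F$ with
\[
\|\Psi(\omega)-\Psi(\omega')\|\ge\kappa\|\omega-\omega'\|\qquad\text{whenever }\omega-\omega'\in F.
\]
By Lemma~\ref{lem:slice}, the set $\{\|\Psi\|\le t\}$ has relative volume at most $K^Ct^{2d}$.

Take $\nu$-nets of $Q_j$ and of the unit sphere of $\R^d$. They give at most $C\nu^{1-2d}$ pairs $(\zeta,\xi)$ for each $j$. If the claim fails at $\omega$, then $\|\Psi(\omega)\|\le CL\nu$ for one of these pairs. The relative volume of such $\omega$ is at most $K^C\nu^{1-2d}\nu^{2d}=K^C\nu$, with $C$ independent of $\nu$.
\end{proof}

\section{The Topology of the Pareto Set}\label{sec:topology}

\subsection{From Approximate to Exact Optimality}

The following deterministic lemma is the central step. Suppose that a critical point is almost efficient. If we add a convex quadratic to all objectives in such a way that the point barely moves and its weight moves into the simplex, then the point becomes exactly and globally efficient.

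\begin{lemma}\label{lem:absorb}
There are constants $A\ge1$ and $\kappa_0\in(0,\frac12)$, depending only on $p$, with the following property. Let $0<\beta\le\kappa_0$, $0<\nu\le1$ and $\alpha=\kappa_0\beta^5\nu^2$. Let $\psi$ be a quadratic function with Hessian $AI_n$, and let both $f$ and $f'=(f_i+\beta\psi)_i$ be admissible. Suppose that points $x,x'\in B_{3/2}$ and weights $\lambda,\lambda',\theta$ satisfy
\begin{gather*}
\nabla f_\lambda(x)=0,\qquad\nabla f'_{\lambda'}(x')=0,\qquad\smin(G(x)),\ \smin(G(x'))\ge\nu,\\
\|x-x'\|\le\nu\beta,\qquad\lambda'=(1-\beta)\lambda+\beta\theta,\qquad\min_i\theta_i\ge\frac1{2p}.
\end{gather*}
If $\min_i\lambda_i\ge-\alpha$ and $\gap(x)\le\alpha$ for $f$, then $\lambda'\in\Lambda$ and $x'$ is efficient for $f'$.
\end{lemma}

\begin{proof}
The tuples $f$ and $f'$ have the same matrix $G$. None of the constants $C$ below depends on $A$. For small $\kappa_0$ we have $\lambda_i'\ge\beta/(4p)$ for all $i$. Assume that $x'$ is not efficient. By (A2), there is $h\ne0$ with $x'+h\in B_1$ and $f'(x'+h)\le f'(x')$.

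\emph{Step 1: lengthening $h$.} Put $t=\kappa_1\beta^2\nu$, with a small constant $\kappa_1$. We claim that $h$ can be replaced by a vector that satisfies
\begin{equation}\label{eq:long}
\|h\|\ge t/2,\qquad x'+h\in B_2,\qquad f_i'(x'+h)-f_i'(x')\le\beta\|h\|^2\quad\text{for all }i.
\end{equation}
This is clear if $\|h\|\ge t$, so let $\|h\|<t$. The numbers $\nabla f_i'(x')^\top h$ are at most $\|h\|^2/2$, and their $\lambda'$-average is zero. Their moduli are therefore at most $2p\|h\|^2/\beta$. Moreover, $f'_{\lambda'}(x'+h)\le f'_{\lambda'}(x')$ gives $h^\top\nabla^2f'_{\lambda'}(x')h\le\|h\|^3/3$. For $h_0=th/\|h\|$ and $\Delta_i=f_i'(x'+h_0)-f_i'(x')$, Taylor's formula now yields
\[
|\Delta_i|\le Ct^2/\beta,\qquad\bar\Delta:=\sum_i\lambda_i'\Delta_i\le t^3 .
\]
Solve $G(x')^\top z=(\Delta_p-\Delta_i)_{i\le d}$ with $\|z\|\le Ct^2/(\beta\nu)=C\kappa_1\beta t$. Then $\Delta_i+\nabla f_i'(x')^\top z$ does not depend on $i$, so it equals its $\lambda'$-average $\bar\Delta$. For small $\kappa_1$ we get $\|z\|\le t/2$ and
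\[
f_i'(x'+h_0+z)-f_i'(x')\le t^3+2t\|z\|\le\beta t^2/4 .
\]
Thus $h_0+z$ satisfies \eqref{eq:long}.

\emph{Step 2: transferring $h$ from $x'$ to $x$.} Let $h$ satisfy \eqref{eq:long}. Put $a_i=\nabla f_i'(x')^\top h$ and $R_i(y,h)=f_i(y+h)-f_i(y)-\nabla f_i(y)^\top h$. The last inequality in \eqref{eq:long} reads
\begin{equation}\label{eq:gain}
a_i+R_i(x',h)\le(1-A/2)\beta\|h\|^2 .
\end{equation}
In particular, $a_i\le2\|h\|^2$. Choose a new vector $z$ with $G(x)^\top(h+z)=G(x')^\top h$ and
\[
\|z\|\le C\|x-x'\|\|h\|/\nu\le C\beta\|h\|.
\]
Then $\nabla f_i(x)^\top(h+z)-a_i$ does not depend on $i$, so it equals its $\lambda$-average $-\sum_i\lambda_ia_i$. Since $\sum_i\lambda_i'a_i=0$ and $\theta\in\Lambda$,
\[
-\sum_i\lambda_ia_i=\frac{\beta}{1-\beta}\sum_i\theta_ia_i\le4\beta\|h\|^2 .
\]
For small $\kappa_0$ all points involved lie in $B_3$, and (A1) gives
\[
|R_i(x,h+z)-R_i(x',h)|\le(\|h\|+\|z\|)\|z\|+\tfrac12\|x-x'\|\|h\|^2\le C\beta\|h\|^2 .
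\]
Together with \eqref{eq:gain}, these estimates show for a large constant $A$ and all $i$ that
\[
f_i(x+h+z)-f_i(x)\le(C-A/2)\beta\|h\|^2\le-4\beta\|h\|^2\le-\kappa_1^2\beta^5\nu^2 .
\]
For $\kappa_0<\kappa_1^2$, this contradicts $\gap(x)\le\alpha$.
\end{proof}

\subsection{Monotone Families with Semi-algebraic Approximations}

For $S\subseteq\R\times\R^d$, let $S_t=\{u:(t,u)\in S\}$. We call $S$ \emph{increasing} on an interval if $S_t\subseteq S_{t'}$ for all $t\le t'$ in that interval. The next lemma shows that, for most $t$, nothing changes in the topology below a fixed scale.

\begin{lemma}\label{lem:persist}
Let $P\subset[-\tau,\tau]\times\R^d$ be compact and increasing, $M\ge1$ and $0<\beta_0\le1$. For each $\beta=2^{-j}\beta_0$, $j\ge0$, let $T^\beta\subset[-\tau,\tau]\times\R^d$ be compact and increasing. Suppose that $T^\beta$ is a union of cells of a cylindrical decomposition with at most $M\beta^{-1/2}$ cells, and that
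\begin{equation}\label{eq:interleave}
P_t\subseteq T^\beta_t\qquad\text{and}\qquad T^\beta_t\subseteq P_{t+\beta}
\end{equation}
whenever the indices lie in $[-\tau,\tau]$. Then the following hold for all $t\in[-\tau,\tau]$ outside a set of measure at most $CM\beta_0^{1/2}$.
\begin{itemize}
\item[(a)] $b(P_t)\le M\beta_0^{-1/2}$.
\item[(b)] We have $t+\beta_0\le\tau$, and distinct components of $P_t$ lie in distinct components of $P_{t+\beta_0}$.
\item[(c)] The set $U_t=\bigcup_{t'<t}P_{t'}$ meets each component of $P_t$ in a dense connected subset.
\end{itemize}
\end{lemma}

\begin{proof}
Each decomposition induces a partition of the $t$-axis into points and intervals. Exclude all $t$ that, for some $\beta$, lie within $2\beta$ of one of these points or of $\pm\tau$. Their measure is at most
\[
\sum_\beta4\beta\,(M\beta^{-1/2}+2)\le CM\beta_0^{1/2}.
\]
Also exclude the $t$ for which $U_t$ is not dense in $P_t$. There are only countably many, because each is the first time at which $P_t$ meets some open ball with rational center and radius. Fix one of the remaining $t$.

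The cells of a cylindrical decomposition can be listed so that every initial segment of the list has a closed union. This follows by induction on the dimension: over each cell of the base, list first the graphs and then the bands. The exact sequence of compactly supported cohomology can therefore be applied cell by cell. A slice of a cell is empty or homeomorphic to some $\R^j$. Hence every slice of $T^\beta$ has total Betti number at most $M\beta^{-1/2}$.

Let $t-2\beta\le t_1<t_2\le t+2\beta$, and let $Y$ be the part of $T^\beta$ over $[t_1,t_2]$. The part over $(t_1,t_2]$ consists of pieces homeomorphic to $(t_1,t_2]\times\R^j$, and these have no compactly supported cohomology. So the inclusion of the slice $T^\beta_{t_1}$ into $Y$ induces an isomorphism in cohomology. As $T^\beta$ is increasing, the projection $Y\to T^\beta_{t_2}$ is a homotopy equivalence. Consequently,
\begin{equation}\label{eq:iso}
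T^\beta_{t_1}\subseteq T^\beta_{t_2}\quad\text{induces an isomorphism in cohomology.}
\end{equation}

By \eqref{eq:interleave}, we have the chain
\[
T^{\beta/2}_{t-\beta/2}\subseteq T^\beta_t\subseteq T^{\beta/2}_{t+\beta}\subseteq T^\beta_{t+2\beta}.
\]
Both composites of two consecutive inclusions induce isomorphisms, by \eqref{eq:iso}. Hence all three inclusions do. The compact sets $Z_\beta=T^\beta_{t+2\beta}$ thus decrease as $\beta\to0$, and each inclusion between them induces an isomorphism. Since $P_t\subseteq Z_\beta\subseteq P_{t+3\beta}$ for small $\beta$ and $P$ is closed, their intersection is $P_t$. By (T4), each inclusion $P_t\subseteq Z_\beta$ induces an isomorphism. This proves (a). It also proves (b), because $P_t\subseteq P_{t+\beta_0}\subseteq Z_{\beta_0}$.

Any finite subset of $U_t$ lies in $T^\beta_{t-2\beta}\subseteq U_t$ for small $\beta$. By \eqref{eq:iso}, this set has $b_0(P_t)$ components. So $U_t$ has at most $b_0(P_t)$ components. As $U_t$ is dense and the finitely many components of $P_t$ are relatively open, (c) follows.
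\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a box $\Omega'$ kept in Lemma~\ref{lem:charts}. After enlarging $L\le K^C$, we may take $\nu=1/L$ in Lemma~\ref{lem:rank}. Put $r=\kappa L^{-6}$, with $\kappa$ sufficiently small, and $\tau=r^3/N$. Subdivide $\Omega'$ into boxes with sides in $[\tau/2,\tau]$. Discard those that lie entirely in the exceptional set of Lemma~\ref{lem:rank}.

Let $\Omega''$ be a remaining box, and let $w'\in\Omega''$ be a point outside that set. All parameters used below lie within $Cr^3$ of $w'$. They therefore belong to $V$, and $\smin(G^\omega)\ge\nu$ at all their chart points. Define
\[
t(\omega)=(s-s')/A,
\]
where $s$ and $s'$ are the last coordinates of $\omega$ and $w'$, and $A$ is the constant of Lemma~\ref{lem:absorb}. Then $|t(\omega)|\le\tau$ on $\Omega''$.

\paragraph{Step 1: Decomposition into Small Pieces}
By (C2), the set $\bigcup_{\omega\in\Omega''}\X_W^\omega$ lies within $Lr^3$ of $\bigcup_jX_j(Q_j,w')$. It therefore contains an $r/2$-net of at most $K^C$ points $y_l$. For $\omega\in\Omega''$, the compact sets
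\[
Y_l^\omega=\{x\in\X_W^\omega:\|x-y_l\|^2\le r^2+t(\omega)\}
\]
cover $\X_W^\omega$. Fix an index set $I$ with $1\le|I|\le p$, and let $Y_I^\omega=\bigcap_{l\in I}Y_l^\omega$.

Let $x_0$ be one of the points $y_l$ with $l\in I$. It belongs to an optimal pair $(x_0,\lambda^0)$ for some $\omega^*\in\Omega''$. Put $G_0=G^{\omega^*}(x_0)$. If $(x,\lambda)$ is an optimal pair for $\omega$ with $x\in Y_I^\omega$, then
\[
\|G_0(\lambda-\lambda^0)\|=\|\nabla f_\lambda^{\omega^*}(x_0)\|\le Cr,
\]
so $\|\lambda-\lambda^0\|\le CLr$. By (C2), all these pairs lie in one chart $(X,\ell)=(X_{j_0},\ell_{j_0})$. Their coordinates $\zeta=\lambda-\rho_{j_0}g^w(x)$ are within $CLr$ of the coordinate $\zeta^0\in\frac12Q_{j_0}$ of $(x_0,\lambda^0)$. Let $Q$ be the cube of side $\sqrt r$ with center $\zeta^0$.

\paragraph{Step 2: A Monotone Line of Perturbations}
Let $\bar\lambda=(1/p,\dots,1/p)$ and $v=\bar\lambda-\lambda^0\in\R^d$. Define
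\[
\psi(x)=\frac A2\|x\|^2-(Ax_0+G_0v)^\top x .
\]
There is a vector $e\in\R^N$ with $1\le\|e\|\le C$ such that $f_i^{\omega+te}=f_i^\omega+t\psi$ for all $i$. Take a line of direction $e$ that meets $\Omega''$, and parametrize it as $\omega_t$ with $t(\omega_t)=t$. The segment $|t|\le\tau$ contains its intersection with $\Omega''$. For $u\in Q$ and $|t|\le\tau$, set
\[
x(u,t)=X(u+tv,\omega_t),\qquad\lambda(u,t)=\ell(u+tv,\omega_t).
\]
These are within $CL\sqrt r$ of $x_0$ and $\lambda^0$. The function $G^{\omega_t}$ does not depend on $t$. Differentiating \eqref{eq:chart} therefore gives
\[
J\,\partial_tx=-A(x-x_0)-\bigl(G^{\omega_t}(x)-G_0\bigr)v .
\]
By (C1) and the definition of $\ell$,
\begin{equation}\label{eq:slow}
\|\partial_tx\|+\|\partial_t\lambda-v\|\le CL^2\sqrt r=C\sqrt\kappa\,\nu .
\end{equation}

For $\alpha\ge0$, let $P_t(\alpha)$ be the set of those $u\in Q$ with
\[
\min_i\lambda_i(u,t)\ge-\alpha,\qquad\gap^{\omega_t}(x(u,t))\le\alpha,\qquad\max_{l\in I}\|x(u,t)-y_l\|^2\le r^2+t+\alpha .
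\]
The sets $P_t=P_t(0)$ are the slices of a compact set $P$. By Step~1, the map $x(\cdot,t)$ sends $P_t$ onto $Y_I^{\omega_t}$. Since $\smin(G^{\omega_t})\ge\nu$, the point $x$ determines $\lambda$, and hence $u$, with Lipschitz constant $CL$. So this map is a homeomorphism.

Let $-\tau\le t<t+\beta\le\tau$. By \eqref{eq:slow}, for small $\kappa$ we have $\|x(u,t+\beta)-x(u,t)\|\le\nu\beta/10$, and the weight
\[
\theta=\lambda(u,t)+\frac{\lambda(u,t+\beta)-\lambda(u,t)}{\beta}
\]
is within $1/(2p)$ of $\bar\lambda$ in each entry. Thus Lemma~\ref{lem:absorb} applies to $f^{\omega_t}$ and $f^{\omega_{t+\beta}}$. Moreover, the squared distances to the points $y_l$ grow by at most $\beta/2$. We conclude that
\begin{equation}\label{eq:monotone}
P_t(\kappa_0\beta^5\nu^2)\subseteq P_{t+\beta},
\end{equation}
and that $x(u,t+\beta)$ is efficient for every $u$ in the left side. In particular, $P$ is increasing, and $x(\cdot,t)$ maps $U_t=\bigcup_{t'<t}P_{t'}$ into $\X_E^{\omega_t}$.

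\paragraph{Step 3: Polynomial Approximation}
Let $0<\beta\le\tau$ and $\alpha=\kappa_0\beta^5\nu^2/4$. Consider the functions
\begin{gather*}
\lambda_i(u,t),\qquad q_l(u,t)=\|x(u,t)-y_l\|^2,\\
\phi_i(u,t)=f_i^{\omega_t}(x(u,t)),\qquad\phi_{j,i}(\zeta,t)=f_i^{\omega_t}(X_j(\zeta,\omega_t)),
\end{gather*}
where $i\le p$, $l\in I$, and $j$ runs over all charts. There are at most $K^C$ of them. Each depends on only $p$ variables and has derivatives up to order $k-1$ bounded by $K^C$. By (T2), they can be approximated with error less than $\alpha$ by polynomials with rational coefficients and degree at most $K^C\beta^{-5/(k-1)}$. We mark these polynomials by a tilde.

Let $S$ be the compact set of all $(t,u)\in[-\tau,\tau]\times Q$ with
\begin{gather*}
\min_i\tilde\lambda_i(u,t)\ge-\alpha,\qquad\max_{l\in I}\tilde q_l(u,t)\le r^2+t+\alpha,\\
\min_i\bigl(\tilde\phi_i(u,t)-\tilde\phi_{j,i}(\zeta,t)\bigr)\le2\alpha\qquad\text{for all }j\text{ and }\zeta\in Q_j .
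\end{gather*}
The charts contain all efficient points for $\omega_t$, so
\[
\gap^{\omega_t}(x(u,t))=\max_j\max_{\zeta\in Q_j}\min_i\bigl(\phi_i(u,t)-\phi_{j,i}(\zeta,t)\bigr).
\]
Hence $P_t\subseteq S_t\subseteq P_t(4\alpha)$. Define $T^\beta$ by its slices $T_t^\beta=\bigcup_{t'\le t}S_{t'}$ for $|t|\le\tau$. This set is compact and increasing, and it satisfies \eqref{eq:interleave} by \eqref{eq:monotone}.

The definition of $T^\beta$ uses at most $K^C$ polynomials in the $2p$ variables $(t,u,t',\zeta)$, with quantifiers over $t'$ and $\zeta$. By (T3) and $k-1\ge10a$, it is a union of cells of a decomposition with at most
\[
\bigl(K^C\beta^{-5/(k-1)}\bigr)^a\le M\beta^{-1/2}
\]
cells. Here $M=K^C$ does not depend on $\beta$ or on the line.

\paragraph{Step 4: Conclusion}
Apply Lemma~\ref{lem:persist} with some $\beta_0\le\tau$ on every line of direction $e$. If we always take the first suitable tuple of polynomials in a fixed enumeration, the excluded parameters form a Borel set. By Lemma~\ref{lem:slice}, its relative volume in $\Omega''$ is at most $CN\tau^{-1}M\beta_0^{1/2}$. There are at most $K^C$ index sets $I$. So for a suitable $\beta_0=K^{-C}$, all excluded parameters together have relative volume at most $\delta$. Let $\omega\in\Omega''$ be any other parameter, and let $t=t(\omega)$.

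By Lemma~\ref{lem:persist}(a), $b(Y_I^\omega)\le K^C$ whenever $1\le|I|\le p$. The set $\X_W^\omega$ is a finite union of compact sets that embed into $\R^d$. It therefore has dimension at most $d$ and no cohomology above degree $d$. Now \eqref{eq:MV} proves (i).

Let $x,x'\in\X_W^\omega$ have distance at most $\kappa L^{-2}\beta_0^5\nu^2$. They lie in a common piece $Y_l^\omega$, and their coordinates $u,u'\in P_t$ for $I=\{l\}$ satisfy $\|u-u'\|\le CL\|x-x'\|$. The functions that define $P_t(\alpha)$ are $CL$-Lipschitz in $u$. For small $\kappa$, the segment from $u$ to $u'$ thus lies in $P_t(\kappa_0\beta_0^5\nu^2)\subseteq P_{t+\beta_0}$. By Lemma~\ref{lem:persist}(b), the points $u$ and $u'$ belong to the same component of $P_t$. This proves (ii).

By Lemma~\ref{lem:persist}(c) and Step~2, each component of each $Y_I^\omega$ contains a dense connected set of efficient points. Its intersection with $\X_E^\omega$ is then also dense and connected. If a component of $Y_l^\omega$ meets a component of $Y_{l'}^\omega$, their intersection contains a component of $Y_{\{l,l'\}}^\omega$, and so it contains an efficient point. Every component of $\X_W^\omega$ is a finite union of such components linked by nonempty intersections. This proves (iii).

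Altogether we have excluded a set of probability at most $5\delta$. Replacing $\delta$ by $\delta/5$ completes the proof. \qed

\section{Examples}\label{sec:examples}

One family of quartic problems shows the role of the perturbation, of global optimality and of the number of objectives. Let
\[
W(x)=\sum_{j=1}^n(x_j^2-1)^2,\qquad f_i(x)=W(x)+a_i^\top x,\qquad\sum_ia_i=0,\qquad\|a_i\|_\infty\le1,
\]
and let all entries of $\omega$ have modulus at most $\varepsilon_0=1/(100n^2)$. For $\|x\|\ge2\sqrt n$ we have $x^\top\nabla f_i^\omega(x)>0$. Hence $f^\omega(2\sqrt n\,x)/(Cn^2)$ is admissible, and Theorem~\ref{thm:main} applies with $\varepsilon=\kappa n^{-4}$. We keep the original coordinates.

If $|x_j|=\frac12$, then $|\partial_jW(x)|=\frac32$, so $\nabla f_\lambda^\omega(x)\ne0$ for all $\lambda\in\Lambda$. The hyperplanes $x_j=\pm\frac12$ therefore contain no locally efficient point.

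\paragraph{The Unperturbed Problem}
For $\omega=0$, every $v\in\{\pm1\}^n$ minimizes $\sum_if_i$ and is thus efficient. So the Pareto set has at least $2^n$ components. For $a_1=(2^{-1},\dots,2^{-n})$, these $2^n$ solutions also have distinct objective vectors.

\paragraph{Locally Pareto Optimal Points}
For every $\omega$ as above, $\sum_if_i^\omega$ is a sum of functions of one variable, each with strict local minima near $1$ and $-1$. It thus has a strict local minimizer near every $v\in\{\pm1\}^n$. The locally efficient points still form at least $2^n$ components after the perturbation.

\paragraph{Dependence on the Number of Objectives}
Let $n=dm$, and split the coordinates into $d$ blocks of size $m$. For $i\le d$, let $a_i$ be the indicator vector of block $i$. On $B_{2\sqrt n}$ the perturbation has modulus at most $4n\varepsilon_0$. Given $v\in\{\pm1\}^n$, choose an efficient $x$ with $f^\omega(x)\le f^\omega(v)$. With $\theta=8n\varepsilon_0$, we get
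\[
W(x)+a_i^\top(x-v)\le\theta\qquad\text{for all }i.
\]
Since $\sum_ia_i=0$, this gives $W(x)\le\theta$ and $|a_i^\top(x-v)|\le d\theta$. The sign vector $v'$ of $x$ satisfies $\|x-v'\|^2\le W(x)\le\theta$. Thus $|x_j|>\frac12$ for all $j$, and
\[
|a_i^\top(v'-v)|\le d\theta+\sqrt{n\theta}<1.
\]
So $v'$ and $v$ have the same block sums. These sums take $(m+1)^d$ values, and different sign vectors belong to different components. For every $\omega$, the Pareto set therefore has at least $(n/d+1)^d$ components. For $\delta=\frac12$ we have $K\le Cn^5$, so the exponent in Theorem~\ref{thm:main} is at least $(p-1)/5$.

\section{Conclusions}\label{sec:conclusion}

We have shown that exponentially fragmented Pareto sets do not survive a small random perturbation. For a fixed number of smooth objectives, the global Pareto set has polynomially many well-separated components with high probability, even when there are exponentially many local ones. Thus polynomially many initial solutions meet all of its components. The theorem does not provide an efficient way to find them, which remains a problem of global optimization.

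Several questions are left open. The exponent $C$ and the order of smoothness $k$ come from cylindrical decomposition and are large, while the lower bound on the exponent is only linear in $p$. The common quadratic term is used in Lemma~\ref{lem:absorb}, and we do not know whether linear perturbations alone suffice. The assumption $n\ge2p-2$ serves only to make the weights unique. Removing it, and treating constrained problems, would require a version of Lemma~\ref{lem:absorb} for dependent gradients.

\end{document}
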